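# A Short Convergence Proof of Proximal Variable Smoothing for Weakly Convex Composite Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Kume and Yamada for proximal variable smoothing, under its original hypotheses. Stationarity of a limit point is obtained by adding the optimality inequalities of two proximity operators and passing to the limit in the resulting scalar inequality. The proof needs no subdifferential calculus, no gradient consistency, no semicontinuity of a stationarity measure, and no compactness argument. As an application, we show that every cluster point of the whole generated sequence is stationary, so that no subsequence has to be selected.

## I. Introduction

This note concerns the following three-term minimization problem.

**Problem I.1.** Given Euclidean spaces $\mathcal X$ and $\mathcal Z$,
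$$
\underset{x\in\mathcal X}{\text{minimize}}\ \ (f+\phi)(x),\qquad f:=h+g\circ\mathfrak S,
$$
under these hypotheses:

- (i) $\phi:\mathcal X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex;
- (ii) $h:\mathcal X\to\mathbb R$ is differentiable, with $\nabla h$ Lipschitz on $\operatorname{dom}(\phi)$;
- (iii) $\mathfrak S:\mathcal X\to\mathcal Z$ is of class $C^1$;
- (iv) $g:\mathcal Z\to\mathbb R$ is $L$-Lipschitz, and $g+\frac\eta2\|\cdot\|^2$ is convex for some $\eta>0$;
- (v) $f+\phi$ is bounded below.

Such problems arise, for instance, in robust phase retrieval and MIMO signal detection [1]. Variable smoothing treats them by replacing $g$ with a Moreau envelope whose index decreases along the iterations. Böhm and Wright [5] analyzed this approach for linear $\mathfrak S$ and $\phi=0$. Liu and Xia [6] included $\phi$ when $\mathfrak S$ is linear and surjective.

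Kume and Yamada stated a convergence theorem for the general Problem I.1 in [1, Thm. III.4] and supplied proofs in [2], building on [3]. They later treated prox-regular $\phi$ in [4]. Their analyses pass through a stationarity measure built from the set-valued map $\partial f$, and use subdifferential calculus to return to $\partial(f+\phi)$.

We prove [1, Thm. III.4] in full (Theorem III.4 below) without using $\partial f$. The gradient of the envelope enters our estimate only through its inner product with a linearization error of $\mathfrak S$. It is therefore enough to know that this gradient is bounded, and its limit points never have to be identified. Remark III.5 compares the proofs and credits the ingredients. Section IV strengthens the conclusion.

**Notation.** We write $\operatorname{dom}(J):=\{x\mid J(x)<+\infty\}$. The derivative of $\mathfrak S$ at $x$ is $\mathrm D\mathfrak S(x)$, and its adjoint is $\mathrm D\mathfrak S(x)^*$.

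## II. Preliminary on Proximity Operators

**Definition II.1** (Stationary point). A point $x^\star\in\operatorname{dom}(\phi)$ is *stationary* if $0\in\partial(f+\phi)(x^\star)$, where $\partial$ is the general (limiting) subdifferential [7, Def. 8.3].

We will always verify the inequality
$$
(f+\phi)(y)\ge(f+\phi)(x^\star)+o(\|y-x^\star\|)\qquad(y\to x^\star).\tag{1}
$$
It says that $0$ is a regular subgradient at $x^\star$, and a regular subgradient is a general one by definition.

The proximity operator $\operatorname{prox}_{t\psi}(z)$ and the Moreau envelope ${}^{t}\psi(z)$ are the minimizer and the minimum value of $\psi+\frac1{2t}\|\cdot-z\|^2$. We set ${}^0g:=g$. Our proofs quote only the following fact, which is already needed to define the algorithm.

**Fact II.2** ([8, Ch. 12], [9, Cor. 3.4]). For $\gamma>0$ and $\mu\in(0,\eta^{-1})$, the minimizers $\operatorname{prox}_{\gamma\phi}(x)$ and $\operatorname{prox}_{\mu g}(z)$ exist and are unique. The function ${}^\mu g$ is $C^1$, with $\nabla\,{}^\mu g(z)=\mu^{-1}(z-\operatorname{prox}_{\mu g}(z))$.

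The first lemma is the usual optimality inequality of a proximity operator.

**Lemma II.3.** Let $(\psi,\rho)$ be $(\phi,0)$ or $(g,\eta)$, and let $p=\operatorname{prox}_{t\psi}(z)$. Then, for all $w$,
$$
\psi(w)\ge\psi(p)+t^{-1}\langle z-p,w-p\rangle-\tfrac\rho2\|w-p\|^2 .
$$

*Proof.* For $s\in(0,1]$, the minimality of $p$ and the convexity of $\psi+\frac\rho2\|\cdot\|^2$ give, respectively,
$$
\begin{aligned}
\tfrac st\langle z-p,w-p\rangle-\tfrac{s^2}{2t}\|w-p\|^2
&\le\psi(p+s(w-p))-\psi(p)\\
&\le s\big(\psi(w)-\psi(p)+\tfrac\rho2\|w-p\|^2\big).
\end{aligned}
$$
Divide by $s$ and let $s\to0$. ∎

A single comparison gives all the envelope estimates that we need.

**Lemma II.4.** For $z\in\mathcal Z$, $\mu\in(0,\eta^{-1})$ and $\nu\in[0,\mu]$,
$$
{}^\nu g(z)+\tfrac{L^2}2\nu\le{}^\mu g(z)+\tfrac{L^2}2\mu,
\qquad
\|\nabla\,{}^\mu g(z)\|\le2L .
$$

*Proof.* Put $u:=\nabla\,{}^\mu g(z)$. Then ${}^\mu g(z)=g(z-\mu u)+\frac\mu2\|u\|^2$, while ${}^\nu g(z)\le g(z-\nu u)+\frac\nu2\|u\|^2$. Since $g$ is $L$-Lipschitz,
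$$
{}^\nu g(z)-{}^\mu g(z)\le(\mu-\nu)\big(L\|u\|-\tfrac12\|u\|^2\big)\le(\mu-\nu)\tfrac{L^2}2 .
$$
For $\nu=0$ the left side is nonnegative, which forces $\|u\|\le2L$. ∎

## III. Convergence of Proximal Variable Smoothing

For $\mu_n\in(0,\eta^{-1})$ and $\gamma>0$, put $f_n:=h+{}^{\mu_n}g\circ\mathfrak S$ and
$$
G_{n,\gamma}(x):=\frac{x-\operatorname{prox}_{\gamma\phi}(x-\gamma\nabla f_n(x))}{\gamma},
\qquad
\mathcal M^{f_n,\phi}_\gamma(x):=\|G_{n,\gamma}(x)\| .
$$
This is the smoothed stationarity measure of [1]. There it is written as an infimum over $\partial f_n(x)$, which equals $\{\nabla f_n(x)\}$ under Assumption III.2(a) below; see also [2, Eq. (17)].

With $q:=x-\gamma G_{n,\gamma}(x)\in\operatorname{dom}(\phi)$, Lemma II.3 reads
$$
\phi(y)\ge\phi(q)+\langle G_{n,\gamma}(x)-\nabla f_n(x),\,y-q\rangle\qquad(y\in\mathcal X).\tag{2}
$$

**Theorem III.1** (Stationarity of limits). In Problem I.1, let $\gamma>0$, $\mu_n\to0$ and $\operatorname{dom}(\phi)\ni x_n\to x^\star$. If $\mathcal M_\gamma^{f_n,\phi}(x_n)\to0$, then $x^\star$ lies in $\operatorname{dom}(\phi)$ and satisfies (1). In particular, $x^\star$ is stationary.

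*Proof.* Put $e_n:=G_{n,\gamma}(x_n)$ and $u_n:=\nabla\,{}^{\mu_n}g(\mathfrak S(x_n))$, so that
$$
\nabla f_n(x_n)=\nabla h(x_n)+\mathrm D\mathfrak S(x_n)^*u_n .
$$
Since $e_n\to0$ and $\|u_n\|\le2L$,
$$
q_n:=x_n-\gamma e_n\to x^\star,\qquad p_n:=\mathfrak S(x_n)-\mu_nu_n\to\mathfrak S(x^\star).
$$
Fix $y\in\mathcal X$. Apply Lemma II.3 to $p_n=\operatorname{prox}_{\mu_ng}(\mathfrak S(x_n))$ with $w=\mathfrak S(y)$, and add (2) at $x=x_n$:
$$
\begin{aligned}
g(\mathfrak S(y))+\phi(y)\ge{}& g(p_n)+\phi(q_n)+\langle e_n-\nabla h(x_n),\,y-q_n\rangle\\
&+\big\langle u_n,\ \mathfrak S(y)-p_n-\mathrm D\mathfrak S(x_n)[y-q_n]\big\rangle-\tfrac\eta2\|\mathfrak S(y)-p_n\|^2 .
\end{aligned}\tag{3}
$$
The vectors $\nabla h(x_n)$ are bounded by (ii), so (3) with $y=x_1$ bounds $\phi(q_n)$ from above. Hence $\phi(x^\star)\le\liminf_n\phi(q_n)<+\infty$, and (ii) gives $\nabla h(x_n)\to\nabla h(x^\star)$.

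Now use $\langle u_n,\cdot\rangle\ge-2L\|\cdot\|$ in (3), take the lower limit as $n\to\infty$, and add $h(y)$ to both sides. After rearranging,
$$
\begin{aligned}
(f+\phi)(y)-(f+\phi)(x^\star)\ge{}& h(y)-h(x^\star)-\langle\nabla h(x^\star),y-x^\star\rangle\\
&-2L\,\big\|\mathfrak S(y)-\mathfrak S(x^\star)-\mathrm D\mathfrak S(x^\star)[y-x^\star]\big\|\\
&-\tfrac\eta2\|\mathfrak S(y)-\mathfrak S(x^\star)\|^2 .
\end{aligned}
$$
By (ii) and (iii), each of the three lines on the right is $o(\|y-x^\star\|)$ as $y\to x^\star$ in $\operatorname{dom}(\phi)$. Outside $\operatorname{dom}(\phi)$, (1) is trivial. ∎

We now recall the method of [1]. Its indices $(\mu_n)_{n\ge1}\subset(0,(2\eta)^{-1}]$ satisfy, for some $M\ge1$,
$$
\mu_n\to0,\qquad\sum_{n=1}^\infty\mu_n=+\infty,\qquad M^{-1}\le\frac{\mu_{n+1}}{\mu_n}\le1 .\tag{4}
$$

> **Algorithm 1** (Proximal variable smoothing [1]). Start from $x_1\in\operatorname{dom}(\phi)$. For $n=1,2,\dots$, pick $\gamma_n>0$ as in Assumption III.2(b) and set
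> $$x_{n+1}:=\operatorname{prox}_{\gamma_n\phi}\big(x_n-\gamma_n\nabla f_n(x_n)\big)\in\operatorname{dom}(\phi).$$

**Assumption III.2** ([1, Assumption III.2]). There are constants $\varpi_1,\varpi_2,\beta>0$ and $c\in(0,1)$ such that, for all $n$:

(a) $\nabla f_n$ is Lipschitz with constant $L_{\nabla f_n}:=\varpi_1+\varpi_2\mu_n^{-1}$;

(b) $\gamma_n\ge\beta L_{\nabla f_n}^{-1}$, $\ \bar\gamma:=\sup_k\gamma_k<+\infty$, and
$$
(f_n+\phi)(x_{n+1})\le(f_n+\phi)(x_n)-c\gamma_n\big(\mathcal M^{f_n,\phi}_{\gamma_n}(x_n)\big)^2 .\tag{5}
$$

**Remark III.3** (What is used). By (4) and Assumption III.2,
$$
\sum_{n=1}^\infty\gamma_n\ge\frac{\beta}{\varpi_1\mu_1+\varpi_2}\sum_{n=1}^\infty\mu_n=+\infty .\tag{6}
$$
From here on we use only (5), (6), $\bar\gamma<+\infty$ and $\mu_n\searrow0$. In particular, the constant $M$ plays no role, as is also the case in [2].

**Theorem III.4** (Kume and Yamada [1, Thm. III.4]). For Problem I.1, let $(x_n)_{n\ge1}$ be produced by Algorithm 1 under (4) and Assumption III.2. Then:

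(a) $\displaystyle\liminf_{n\to\infty}\mathcal M^{f_n,\phi}_{\bar\gamma}(x_n)=0$.

(b) There are indices $m(1)<m(2)<\cdots$ with $\mathcal M^{f_{m(l)},\phi}_{\bar\gamma}(x_{m(l)})\to0$. For any such indices, every cluster point of $(x_{m(l)})_{l\ge1}$ is stationary.

*Proof.* (a) Put
$$
d_n:=G_{n,\gamma_n}(x_n),\qquad e_n:=G_{n,\bar\gamma}(x_n),\qquad E_n:=(f_n+\phi)(x_n)+\tfrac{L^2}2\mu_n .
$$
Lemma II.4, used twice, and (5) give
$$
(f+\phi)(x_{n+1})\le E_{n+1}\le(f_n+\phi)(x_{n+1})+\tfrac{L^2}2\mu_n\le E_n-c\gamma_n\|d_n\|^2 .
$$
Thus $(E_n)$ is bounded below by (v). Summing over $n$ and then using (6), we obtain
$$
\sum_{n=1}^\infty\gamma_n\|d_n\|^2<+\infty,\qquad\liminf_{n\to\infty}\|d_n\|=0.\tag{7}
$$
Next, write (2) at $x=x_n$ for $(\gamma,y)=(\gamma_n,\,x_n-\bar\gamma e_n)$ and for $(\gamma,y)=(\bar\gamma,\,x_n-\gamma_nd_n)$. Adding the two and applying the Cauchy–Schwarz inequality yields
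$$
0\ge\langle e_n-d_n,\ \bar\gamma e_n-\gamma_nd_n\rangle\ge(\|e_n\|-\|d_n\|)\,(\bar\gamma\|e_n\|-\gamma_n\|d_n\|).
$$
Both factors would be positive if $\|e_n\|>\|d_n\|$. Therefore
$$
\mathcal M^{f_n,\phi}_{\bar\gamma}(x_n)=\|e_n\|\le\|d_n\|,\tag{8}
$$
and (a) follows from (7).

(b) The indices exist by (a). Given a cluster point of $(x_{m(l)})$, apply Theorem III.1 with $\gamma=\bar\gamma$ to a subsequence converging to it. ∎

**Remark III.5** (Relation to previous works).

(a) *What is removed.* The analysis in [2] uses:

- subdifferential regularity of $f$ [3, Lemma 2.4];
- chain and sum rules for the limiting subdifferential [2, Eqs. (2), (3)];
- a characterization of stationarity by the nonsmooth measure $\mathcal M_\gamma^{f,\phi}$ [2, Lemma III.4];
- further properties of the measure [2, Props. III.5, III.6] (cf. [1, Thm. III.1]);
- envelope estimates imported from [3, Lemma 4.1].

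For $\phi=0$, the passage to the limit in [3] rests on a gradient consistency theorem [3, Thm. 4.4]. The more general analysis in [4] relies on set-valued analysis. Here the whole passage to the limit is the single inequality (3), which is the main simplification. The semicontinuity inequalities of [1, Thm. III.1] are bypassed, so we neither use nor reprove them. We also do not need the Lipschitz continuity of $\mathrm D\mathfrak S$ assumed in [2].

(b) *What is inherited.* Part (a) follows the telescoping scheme of [5], [6], [2], and a potential corrected by a multiple of the smoothing index also appears in [11]. Inequality (8) and its proof are the classical monotonicity of the gradient mapping [10, Thm. 10.9].

The first estimate of Lemma II.4 is the Lipschitz continuity in time of the Hopf–Lax formula (cf. [12, Sect. 3.3]). It appears with constant $L^2$ in [3, Lemma 4.1]. For convex $g$ it is derived in [11, Lemma 2.5] by differentiating in the index.

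Bounding a multiplier against the linearization error of the inner map is the device behind the weak convexity of convex composites [13, Lemma 4.2]. We apply it before taking the limit. Deducing stationarity from function-value estimates is in the spirit of [14].

## IV. Application to Cluster Points of the Whole Sequence

The guarantees in [1, Thm. III.4] and [4, Thm. 5.3] concern a subsequence along which the measure vanishes. The guarantee in [15] for a related method also requires a constructed subsequence. For Algorithm 1, a classical trapping argument for descent methods (cf. [16]) removes this restriction.

**Corollary IV.1.** Under the hypotheses of Theorem III.4, every cluster point of $(x_n)_{n\ge1}$ is stationary.

*Proof.* Suppose that a cluster point $x^\star$ is not stationary. Then there are $\delta>0$ and $N$ such that
$$
n\ge N\ \text{ and }\ \|x_n-x^\star\|\le\delta\quad\Longrightarrow\quad\|d_n\|\ge\delta .\tag{9}
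$$
Otherwise, $x_n\to x^\star$ and $d_n\to0$ along some subsequence, and $x^\star$ would be stationary by (8) and Theorem III.1. For every $n$ as in (9),
$$
\|x_{n+1}-x_n\|=\gamma_n\|d_n\|\le\delta^{-1}\gamma_n\|d_n\|^2 .
$$
Since $x^\star$ is a cluster point and (7) holds, we can choose $k\ge N$ with
$$
\|x_k-x^\star\|\le\frac\delta2,\qquad\sum_{n\ge k}\gamma_n\|d_n\|^2\le\frac{\delta^2}2 .
$$
If $x_k,\dots,x_n$ all lie within distance $\delta$ of $x^\star$, then $\|x_{n+1}-x^\star\|\le\delta/2+\delta^{-1}\delta^2/2=\delta$. By induction and (9), $\|d_n\|\ge\delta$ for all $n\ge k$, which contradicts (7). ∎

The corollary does not assert that $(x_n)$ converges. For linear inner maps, see [11], [17] for analyses under Kurdyka–Łojasiewicz assumptions, and [18] for nonconvergent examples for closely related schemes.

## V. Conclusion

The convergence theorem of [1] follows from the optimality inequality of the proximity operator and one comparison between Moreau envelopes. Working with function values removes the subdifferential and set-valued analysis from the proof. The same estimates show that all cluster points of the iterates are stationary.
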